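# On Self-Tuning Regulators without the Positive Real Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive minimum-variance control of an unknown, possibly unstable ARMAX plant. The classical guarantees require the noise polynomial to satisfy a positive real condition, and a long-standing question is what can be achieved without it. We show that nothing is lost asymptotically. A single controller, which knows neither the orders nor the input gain nor the noise level and injects no probing signal, has regret at most $(1+o(1))\sigma^2 d\ln n$ almost surely. This holds for every unit-delay minimum-phase plant with invertible noise polynomial and sub-Gaussian innovations of variance $\sigma^2$. The integer $d$ is explicit, and for Gaussian noise we prove a matching lower bound. The main tool is the Gaussian process mixture that Chowdhury and Gopalan (2017) introduced for kernelized bandits, applied to regression on the plant's entire past.

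## 1 Introduction

A self-tuning regulator (Åström and Wittenmark, 1973) estimates an unknown linear plant and chooses the input that makes the predicted output equal to a target. Its data come from its own decisions, so they need not be stationary, informative or even bounded.

For white noise the theory is essentially complete. The optimal regret of regulation grows like $\sigma^2(p+q-1)\ln n$, where $p$ and $q$ are the plant orders (Lai, 1986; Lai and Wei, 1987; Guo, 1995). For coloured noise $C(z)w$, the natural regressors include unobserved innovations, and the standard algorithms replace them by residuals. This creates a second feedback loop, which is controlled by a *positive real condition* on the unit circle. The stochastic gradient regulator needs at least $\operatorname{Re}C>0$ (Goodwin, Ramadge and Caines, 1981), and extended least squares needs $\operatorname{Re}(1/C)>1/2$ (Guo and Chen, 1991).

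These conditions restrict an unknown polynomial, and both fail for $C=1+1.5z+0.75z^2$. Without them such recursions can fail to converge (Ljung, 1977). To our knowledge, it has remained open whether logarithmic regret is possible for general minimum-phase plants without a condition of this kind.

One can avoid residuals by regressing on all past inputs and outputs, but then the dimension grows with time. Chowdhury and Gopalan (2017) met the same obstacle in kernelized bandits. They mixed exponential supermartingales over a Gaussian process and an independent Gaussian sequence, both fixed in advance. The resulting confidence bound depends on a log-determinant instead of a dimension, and it holds at adaptively chosen points. We carry this idea over to closed-loop control, with the following results.

- An explicit Gaussian process regulator, GP-STR, is stable and optimal without a positive real condition, under second-moment assumptions on the noise.
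- A refinement, MGP-STR, has regret at most $(1+o(1))\sigma^2d\ln n$, where $d$ depends on the plant orders and on the reference signal.
- For Gaussian noise and trigonometric or sufficiently rich references, no controller improves this constant except on a null set of plants.
- Logarithmic regret extends to any known input delay.

## 2 Problem Statement

All signals are real and vanish at negative times. We identify a signal with its power series $y=\sum_t y_tz^t$ and write $\|y\|_n^2=\sum_{t\le n}y_t^2$. For a polynomial $E$, $|E|$ is the Euclidean norm of its coefficients. The plant is

$$Ay=zBu+Cw+D,\tag{1}$$

where
$$A=1+a_1z+\dots+a_pz^p,\qquad B=b_0+\dots+b_{q-1}z^{q-1},\qquad C=1+c_1z+\dots+c_rz^r,$$
with $p,q\ge1$ and $r\ge0$. The arbitrary polynomial $D$ encodes the initial state, and $w_0=0$. The polynomials and their degrees are unknown.

The reference $y^*$ is bounded and deterministic, with $y_0^*=0$. At round $t\ge0$ the controller sees $y_t$ and $y^*_{t+1}$ and then chooses $u_t$. All signals are adapted to a filtration $(\mathcal F_t)$.

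**Regret.** No controller can cancel the next innovation, and one that knows the plant can cancel everything else. The regret is therefore
$$R_n=\sum_{t=1}^ne_t^2,\qquad e_t=y_t-y_t^*-w_t .$$
Note that $e_{t+1}$ is $\mathcal F_t$-measurable.

**Regularity Assumptions.** Throughout, $B$ and $C$ have no zeros in $|z|\le1$. These are the usual minimum-phase and invertibility conditions. The polynomial $A$ is unrestricted. We use two noise conditions.

- **(N1)** $\mathbb E[w_{t+1}\mid\mathcal F_t]=0$ and $\mathbb E[w_{t+1}^2\mid\mathcal F_t]\le\sigma^2$.
- **(N2)** In addition, $\mathbb E[w_{t+1}^2\mid\mathcal F_t]=\sigma^2>0$, and $\mathbb E[e^{aw_{t+1}}\mid\mathcal F_t]\le e^{\tau^2a^2/2}$ for all real $a$.

The controller knows neither $\sigma$ nor $\tau$. We write $\bar w_n=\max_{t\le n}|w_t|$.

**Reference signals.** The *order* of $y^*$ is the least degree of a nonzero polynomial $H$ such that $Hy^*$ is a polynomial. It is $\infty$ if there is no such $H$. We call $y^*$ *$\ell$-exciting* if, for some $c>0$ and all large $n$, $\|Ey^*\|_n^2\ge cn|E|^2$ for every polynomial $E$ of degree below $\ell$.

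A trigonometric reference with $\ell$ spectral lines has order $\ell$ and is $\ell$-exciting. Thus $\ell=0$ for regulation ($y^*=0$), $\ell=1$ for a nonzero set point, and $\ell=2$ for a sinusoid. Define

$$d(\ell)=\min\{\max(p,r)+q-1+\ell,\ \ p+q+r\}.\tag{2}$$

## 3 Algorithms

**Design philosophy.** Equation (1) can be written as $y-w=(1-A/C)y+z(B/C)u+D/C$. The three rational functions have geometrically decaying coefficients. Put
$$x_t=(u_t,\ y_t,\ \mathbf 1\{t=0\}),\qquad \lambda_j=e^{-\sqrt j},\qquad \varphi_t=(\lambda_j^{1/2}x_{t-j})_{j\ge0}\in\ell^2 .$$
Since $\lambda_j$ decays more slowly than any geometric sequence, every admissible plant has a $\theta\in\ell^2$ with

$$y_{t+1}=f_t+w_{t+1},\qquad f_t=\langle\theta,\varphi_t\rangle.\tag{3}$$

The associated kernel is
$$\langle\varphi_s,\varphi_t\rangle=\sum_j\lambda_j(u_{s-j}u_{t-j}+y_{s-j}y_{t-j})+\lambda_t\mathbf 1\{s=t\}.$$
This is the covariance of a Gaussian process on pasts plus an independent Gaussian sequence, as in the double mixture of Chowdhury and Gopalan. Here the process models the dynamics, and the sequence absorbs the initial state.

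Each algorithm stores a set $S$ of rounds, with $\{t\in S\}\in\mathcal F_t$. Let
$$\gamma_t=\ln\det\Big(I+\sum_{s\le t,\,s\in S}\varphi_s\varphi_s^T\Big),\qquad i_t=\min\{i\ge1:\gamma_t\le2^i\},\qquad\kappa_t=4^{i_t}.$$
Every $\varphi_s$ has finite support, so these are ordinary determinants. Also $\kappa_t\le4(1+\gamma_t)^2$. Gaussian process regression with nominal noise variances $\kappa_s$ gives

$$V_t=I+\sum_{s<t,\,s\in S}\frac{\varphi_s\varphi_s^T}{\kappa_s},\qquad\hat\theta_t=V_t^{-1}\sum_{s<t,\,s\in S}\frac{\varphi_sy_{s+1}}{\kappa_s},\qquad s_t=\|\varphi_t\|_{V_t^{-1}},$$

where $\|x\|_V^2=\langle x,Vx\rangle$.

Let $\mathbf b$ be the coordinate vector of the current input. Set $\bar\theta_t=\hat\theta_t$ unless $\langle\hat\theta_t,\mathbf b\rangle=0$, in which case set $\bar\theta_t=\hat\theta_t+V_t^{-1}\mathbf b/\|\mathbf b\|_{V_t^{-1}}$. Write $\varphi_t(u)$ for the feature vector obtained when $u_t=u$. The prediction $\mu_t(u)=\langle\bar\theta_t,\varphi_t(u)\rangle$ is affine in $u$ with nonzero slope.

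***Remark.*** The Gaussian model only serves to define the estimates. The plant is fixed, and the noise need not be Gaussian.

### 3.1 Gaussian Process Self-Tuning Regulator (GP-STR)

> **Algorithm 1.** For $t=0,1,2,\dots$
> 1. Apply the solution $u_t$ of $\mu_t(u)=y^*_{t+1}$.
> 2. Put $t$ in $S$ and observe $y_{t+1}$.

### 3.2 Mixture-Corrected Regulator (MGP-STR)

The second algorithm uses the Gaussian process only to locate $f_t$ within a shrinking window. Inside that window it averages finite-order models.

A model $\vartheta=(A',B',C')$ has the form described in Section 2, with no condition on its zeros. Its residuals are $w^\vartheta=(A'y-zB'u)/C'$. Its prediction $f_t^\vartheta=y_{t+1}-w^\vartheta_{t+1}$ does not involve $y_{t+1}$ and is an affine function $f_t^\vartheta(u)$ of the current input.

The prior $\pi$ picks orders $(p',q',r')$ with probability $2^{-p'-q'-r'-1}$, and then independent standard Gaussian coefficients. Set
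$$\rho_t=\frac1{\ln\ln(t+16)},\qquad v_t=\sqrt{\rho_t}+\frac1{t+1}\sum_{s=1}^t(y_s-y_s^*)^2 .$$
Let $g_t(\vartheta,u)$ be the projection of $f_t^\vartheta(u)$ onto $[\mu_t(u)-\rho_t,\ \mu_t(u)+\rho_t]$.

> **Algorithm 2.** Set $\pi_0=\pi$. For $t=0,1,2,\dots$
> 1. Apply the smallest solution $u_t$ of $\int g_t(\vartheta,u)\,\pi_t(d\vartheta)=y^*_{t+1}$, and observe $y_{t+1}$.
> 2. If $s_t>\rho_t^2$, put $t$ in $S$ and set $\pi_{t+1}=\pi_t$.
> 3. Otherwise set $\pi_{t+1}(d\vartheta)\propto\exp\big(-(y_{t+1}-g_t(\vartheta,u_t))^2/2v_t\big)\,\pi_t(d\vartheta)$.

The integral in step 1 is continuous in $u$ and lies within $\rho_t$ of a nonconstant affine function. The set of solutions is therefore nonempty and compact.

## 4 Main Results

We first give a confidence bound whose radius does not grow with time.

**Theorem 1.** *For any adapted inputs and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
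$$\sup_t\|\hat\theta_t-\theta\|_{V_t}\le\|\theta\|+\begin{cases}\tau\big(4+\sqrt{2\ln(1/\delta)}\big)&\text{under (N2)},\\ \sigma/\sqrt\delta&\text{under (N1)}.\end{cases}$$

Since $\|\bar\theta_t-\hat\theta_t\|_{V_t}\le1$, there is an almost surely finite $\beta$ such that

$$|\mu_t(u_t)-f_t|\le\beta s_t\quad\text{for all }t.\tag{4}$$

### 4.1 Regret Bound of GP-STR

**Theorem 2.** *Under (N1), Algorithm 1 satisfies $R_n=O(\ln^9n)+o(\bar w_n^2)$ almost surely. If $\|w\|_n^2=O(n)$, then $R_n=o(n)$ and $\|u\|_n^2+\|y\|_n^2=O(n)$.*

**Comparison with extended least squares.** Guo and Chen (1991) obtain, essentially, $R_n=O(n^\epsilon\bar w_n^2)$ for every $\epsilon>0$. They assume $\operatorname{Re}(1/C)>1/2$, known bounds on the orders, and more than two noise moments. Theorem 2 needs none of these. In exchange, its regressor has unbounded length.

### 4.2 Regret Bound of MGP-STR

**Theorem 3.** *Assume (N2), and let $y^*$ have order $\ell\le\infty$. Almost surely, Algorithm 2 satisfies $\|u\|_n^2+\|y\|_n^2=O(n)$ and*
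$$\limsup_{n\to\infty}\frac{R_n}{\ln n}\le\sigma^2d(\ell).$$
*Only $O((\ln\ln n)^{13})$ of the first $n$ rounds belong to $S$.*

**Comparison with earlier logarithmic laws.** For $r=\ell=0$ the constant is the known $\sigma^2(p+q-1)$. In that white-noise case, Guo (1995) allows heavier tails than we do.

The closest result for coloured noise is that of Lai and Ying (1991), who attain asymptotically efficient logarithmic regret by running several estimators in parallel. Their construction uses known orders and probing inputs. To stabilize an unstable plant it relies on a stochastic gradient recursion, and hence on positive realness. Theorem 3 removes all three requirements.

**Longer delays.** Suppose that $zB$ in (1) is replaced by $z^kB$, with $k$ known and the reference known $k$ steps ahead. Let $F$ consist of the terms of degree below $k$ in $C/A$. The unavoidable error is now $Fw$, so the regret is defined with $e=y-y^*-Fw$.

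**Corollary 1.** *Under (N2), $k$ interlaced copies of Algorithm 2 achieve $\limsup R_n/\ln n\le k\sigma^2|F|^2(p+q+r)$ almost surely.*

### 4.3 A Matching Lower Bound

**Theorem 4.** *Let $w_1,w_2,\dots$ be independent $\mathcal N(0,\sigma^2)$, and let $y^*$ be $\ell$-exciting. Fix $p,q,r,D$ and any controller, which may know these, $\sigma$ and $y^*$. For Lebesgue-almost every admissible $(A,B,C)$, almost surely,*
$$\liminf_{n\to\infty}\frac{R_n}{\ln n}\ge\sigma^2d(\ell).$$

The two bounds agree for every trigonometric reference, and for every $(\min(p,r)+1)$-exciting reference. In particular, the optimal regret of regulation is $(1+o(1))\,\sigma^2(\max(p,r)+q-1)\ln n$ for almost every plant, whether or not $C$ is positive real.

## 5 Overview of Techniques

Complete proofs are in the appendix.

**Proof Sketch for Theorem 1.** We apply the Gaussian process mixture separately to the rounds with $i_t=i$. They contribute about $2^{-i/2}$ to the confidence radius, which is summable in $i$.

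**Proof Sketch for Theorem 2.** A large tracking error requires a large posterior variance. The prior has finite trace, so the posterior variance can be comparable to the largest squared signal only finitely often. The minimum-phase condition bounds inputs by outputs and closes the loop.

**Proof Sketch for Theorem 3.** Storing only uncertain rounds keeps $\gamma_n$ polynomial in $\ln\ln n$, and the stored rounds cost $o(\ln n)$. On the other rounds, all predictions lie in a shrinking window that contains $f_t$. The regret there is asymptotically at most $2\sigma^2$ times the negative log prior mass of the models that predict almost like the plant. Only $d(\ell)$ parameter directions have to be accurate to $n^{-1/2}$.

**Proof Sketch for Theorem 4.** To first order, $R_n/2\sigma^2$ is the log-likelihood ratio between the plant and a fixed law under which $y-y^*$ is white. A given data record has logarithmic regret only for a set of plants of volume $n^{-d(\ell)/2+o(1)}$.

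**Related work.** Self-normalized bounds for linear bandits are due to Abbasi-Yadkori, Pál and Szepesvári (2011), and a Hilbert space version also appears in Abbasi-Yadkori (2012). Guo and Huang (1989) used growing autoregressions to avoid positive realness in *estimation*. Gaussian priors on impulse responses are standard in identification (Pillonetto and De Nicolao, 2010). Lale et al. (2020) prove polylogarithmic regret for stable partially observed systems under an excitation condition.

Several devices in the proofs are borrowed:

- Slowly decreasing regression weights come from Bercu (1995) and Guo (1996).
- The trace argument in Lemma 1 adapts that of Guo and Chen (1991).
- The correction $\bar\theta_t$ follows Lozano and Zhao (1994).
- Storing only uncertain rounds is selective sampling (Cesa-Bianchi, Gentile and Orabona, 2009).
- The update of $\pi_t$ is exponential weighting (Vovk, 1990).
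- The volume argument for Theorem 4 is Rissanen's (1984).

The control literature is summarized from memory, and the claim of novelty is to the best of our knowledge. No proof depends on these summaries.

## 6 Conclusion

The positive real condition is needed neither for optimal self-tuning nor for the optimal logarithmic rate. Our guarantees are asymptotic and concern scalar plants, and we do not give an efficient way to evaluate the integral in Algorithm 2. It remains to find a recursion of fixed dimension with the same regret, to prove the sharp law under heavy tails, and to determine the optimal constant for longer delays.

# Appendix

Asymptotic statements hold almost surely. The letter $K$ denotes a finite constant that may change from line to line. It may depend on the plant and the sample path, but not on time.

We use two standard facts. The first is Ville's inequality: a nonnegative supermartingale $X$ satisfies $\mathbb P(\sup_tX_t>\mathbb EX_0/\delta)\le\delta$. The second is the martingale strong law (see Lai and Wei, 1982): under (N1), for any adapted real sequence $(h_t)$,

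$$\sum_{t<n}h_tw_{t+1}=O(1)+o\Big(\sum_{t<n}h_t^2\Big).\tag{5}$$

## A. Proof of Theorem 1

For $t\in S$, the rank-one update formulas give

$$\|\varphi_t\|^2_{V_{t+1}^{-1}}=\frac{s_t^2}{1+s_t^2/\kappa_t}\le\kappa_t\ln\Big(1+\frac{s_t^2}{\kappa_t}\Big),\qquad\sum_{t\le n,\,t\in S}\ln\Big(1+\frac{s_t^2}{\kappa_t}\Big)=\ln\det V_{n+1}\le\gamma_n.\tag{6}$$

Let $U_t=\sum_{s<t,\,s\in S}\varphi_sw_{s+1}/\kappa_s$. By (3), $\hat\theta_t-\theta=V_t^{-1}(U_t-\theta)$. Hence
$$\|\hat\theta_t-\theta\|_{V_t}\le\|\theta\|+\|U_t\|_{V_t^{-1}}.$$

*Under (N2).* Fix $i\ge1$ and define
$$\psi_s=2^{-i}\varphi_s\mathbf 1\{s\in S,\ i_s=i\},\qquad U_{t,i}=\sum_{s<t}\psi_sw_{s+1},\qquad V_{t,i}=I+\sum_{s<t}\psi_s\psi_s^T.$$
Then $\psi_s$ is $\mathcal F_s$-measurable, $V_{t,i}\preceq V_t$, and $\ln\det V_{t,i}\le2^i$.

Let $\zeta_1,\zeta_2,\dots$ be standard Gaussians, independent of each other and of everything else. For finitely supported $\psi$ put $\mathsf g(\psi)=\sum_m\zeta_m\psi(m)$. Given this Gaussian process,
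$$\exp\sum_{s<t}\Big(\frac{\mathsf g(\psi_s)w_{s+1}}{\tau}-\frac{\mathsf g(\psi_s)^2}2\Big)$$
is a nonnegative supermartingale starting at 1. So is its average over $\mathsf g$. At each time that average is a finite-dimensional Gaussian integral, equal to
$$(\det V_{t,i})^{-1/2}\exp\Big(\|U_{t,i}\|^2_{V_{t,i}^{-1}}\big/2\tau^2\Big).$$

Apply Ville's inequality at level $2^{-i}\delta$, and use $2i\ln2\le2^i$. With probability at least $1-\delta$, for all $t$ and $i$,
$$\|U_{t,i}\|^2_{V_t^{-1}}\le\tau^2\big(2^{i+1}+2\ln(1/\delta)\big).$$
The claim follows because $U_t=\sum_i2^{-i}U_{t,i}$ and $\sum_{i\ge1}2^{-i}2^{(i+1)/2}<4$.

*Under (N1).* Put $Q_t=\|U_t\|_{V_t^{-1}}^2$ and $\alpha_t=\mathbf 1\{t\in S\}\,\kappa_t^{-2}\|\varphi_t\|^2_{V_{t+1}^{-1}}$. The operator $V_{t+1}\succeq V_t$ is $\mathcal F_t$-measurable, so
$$\mathbb E[Q_{t+1}\mid\mathcal F_t]\le Q_t+\sigma^2\alpha_t .$$
By (6), the rounds with $i_t=i$ contribute at most $4^{-i}2^i$ to $\sum_t\alpha_t$. Thus $\sum_t\alpha_t\le1$, and $Q_t+\sigma^2(1-\sum_{s<t}\alpha_s)$ is a nonnegative supermartingale starting at $\sigma^2$. Ville's inequality finishes the proof. ∎

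## B. Information Gain and Stability

Define
$$M_n=\max_{t\le n}\max(1,|u_t|,|y_t|),\qquad N_n=|S\cap[0,n]|,\qquad T_n=\sum_{t\le n,\,t\in S}s_t^2 .$$

**Lemma 1.** *There are $\delta_t\ge0$ with $\sum_t\delta_t<\infty$ such that*

$$\gamma_n\le K\ln^3(3+N_nM_n^2),\qquad T_n\le4(1+\gamma_n)^3+\sum_{t\le n}\delta_tM_t^2.\tag{7}$$

*Proof.* Hadamard's inequality gives $\gamma_n\le3\sum_j\ln(1+\lambda_jN_nM_n^2)$. Let $X=\ln(3+N_nM_n^2)$. Each term with $j\le4X^2$ is at most $X$, and each later term is at most $e^{-\sqrt j/2}$. This proves the first bound.

Let $L$ be the diagonal operator that multiplies block $j$ by $\lambda_j^{1/4}$, and let $K_0=\operatorname{tr}L^2<\infty$. Then $\|L^{-1}\varphi_t\|^2\le K_0M_t^2$. Set
$$\delta_t=K_0\operatorname{tr}\big(L(V_t^{-1}-V_{t+1}^{-1})L\big)\ge0.$$
The sum of these numbers telescopes and is at most $K_0^2$. For $t\in S$,
$$s_t^2=\|\varphi_t\|^2_{V_{t+1}^{-1}}+\langle\varphi_t,(V_t^{-1}-V_{t+1}^{-1})\varphi_t\rangle\le\|\varphi_t\|^2_{V_{t+1}^{-1}}+\delta_tM_t^2 .$$
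Sum over $t$, and use (6) together with $\kappa_n\gamma_n\le4(1+\gamma_n)^3$. ∎

Splitting the series $\sum\delta_t$ at a large index shows that, for every $\epsilon>0$,

$$\sum_{t\le n}\delta_tM_t^2\le K_\epsilon+\epsilon M_n^2.\tag{8}$$

**Lemma 2.** *Under (N1), both algorithms satisfy $M_n^2\le K\big(\bar w_{n+1}^2+(1+\gamma_n)^3\big)$.*

*Proof.* We have $e_{t+1}=f_t-y^*_{t+1}$. By (4) and the choice of $u_t$,

$$|e_{t+1}|\le\beta s_t\ \ \text{(Algorithm 1)},\qquad|e_{t+1}|\le\beta s_t+\rho_t\ \ \text{(Algorithm 2)}.\tag{9}$$

Since $\rho_t\le1$, and $s_t\le1$ outside $S$, it follows that $\max_{t\le n}e_{t+1}^2\le K(1+T_n)$. Moreover,

$$y=y^*+w+e,\qquad zu=(Ay-Cw-D)/B,\tag{10}$$

and $1/B$ has absolutely summable coefficients. Hence $M_n^2\le K(1+\bar w_{n+1}^2+T_n)$. Insert (7) and (8), with $\epsilon$ small enough that the term in $M_n^2$ can be absorbed on the left. ∎

## C. Analysis of GP-STR (Theorem 2)

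Chebyshev's inequality and the Borel–Cantelli lemma give $\bar w_n=O(n)$. As $N_n=n+1$, Lemmas 1 and 2 give $\gamma_n\le K\ln^3(n(1+\gamma_n))$ for $n\ge3$. Therefore
$$\gamma_n=O(\ln^3n),\qquad M_n^2=O(\bar w_{n+1}^2+\ln^9n).$$
By (7)–(9), $R_n\le\beta^2T_{n-1}=O(\ln^9n)+o(\bar w_n^2)$.

If $\|w\|_n^2=O(n)$, then $\bar w_n^2=O(n)$, and so $R_n=o(n)$. The bound on $\|u\|_n^2+\|y\|_n^2$ follows from (10). ∎

## D. Analysis of MGP-STR (Theorem 3)

**Lemma 3.** *Under (N2), Algorithm 2 satisfies:*

1. *$N_n=O((\ln\ln n)^{13})$ and $\sum_{t<n,\,t\in S}e_{t+1}^2=o(\ln n)$.*
2. *$\|u\|_n^2+\|y\|_n^2+\|w\|_n^2=O(n)$.*
3. *$v_t\to\sigma^2$, and $v_t\ge\sigma^2+\sqrt{\rho_t}/2$ for all large $t$.*

*Proof.* Each stored round $t\le n$ contributes at least $\rho_n^4/2\kappa_n$ to the sum in (6). Hence $N_n\le8(1+\gamma_n)^3\rho_n^{-4}$. Sub-Gaussianity gives $\bar w_n^2=O(\ln n)$. Lemmas 1 and 2 then yield $\gamma_n\le K\ln^3((1+\gamma_n)\ln n)$ for large $n$. Consequently
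$$\gamma_n=O((\ln\ln n)^3),\qquad N_n=O((\ln\ln n)^{13}),\qquad M_n^2=O(\ln n).$$
By (7) and (8), $T_n=o(\ln n)$. By (9), the stored rounds cost at most $2\beta^2T_n+2N_n$, which proves part 1.

Outside $S$ we have $|e_{t+1}|\le\beta\rho_t^2+\rho_t\to0$, so $R_n=o(n)$. The martingale $\sum_t(w_t^2-\sigma^2)t^{-2/3}$ is bounded in $L^2$. Kronecker's lemma therefore gives $\|w\|_n^2=\sigma^2n+o(n^{2/3})$. Part 2 follows from (10).

Finally, by (5),
$$\sum_{t=1}^n(y_t-y_t^*)^2=\|w\|_n^2+(1+o(1))R_n+O(1).$$
Since $0\le R_n=o(n)$ and $n^{-1/3}=o(\sqrt{\rho_n})$, part 3 follows. ∎

From now on, $g_t=g_t(\vartheta,u_t)$, and $\sum'$ denotes a sum over $t<n$ with $t\notin S$. Define
$$Z_n=\int\exp\Big({\sum}'\,\frac{(y_{t+1}-y^*_{t+1})^2-(y_{t+1}-g_t)^2}{2v_t}\Big)\,\pi(d\vartheta).$$

**Lemma 4.** $\sup_nZ_n<\infty$.

*Proof.* Let $m_t=\mathbb E[Z_{t+1}/Z_t\mid\mathcal F_t]$. This equals 1 for $t\in S$. For $t\notin S$, put $\xi=g_t-y^*_{t+1}$. Step 1 of the algorithm gives $\int\xi\,d\pi_t=0$ and $|\xi|\le2\rho_t$. Also
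$$\frac{Z_{t+1}}{Z_t}=\int\exp\Big(\frac{(w_{t+1}+e_{t+1})\xi-\xi^2/2}{v_t}\Big)d\pi_t ,$$
so $m_t$ is always finite and positive.

By Taylor's formula and (N2), $\mathbb E[e^{aw_{t+1}}\mid\mathcal F_t]\le\exp(\sigma^2a^2/2+K|a|^3)$ for $|a|\le1$. For large $t\notin S$, part 3 of Lemma 3 therefore gives
$$m_t\le\int\exp\Big(\frac{e_{t+1}\xi}{v_t}-\frac{(v_t-\sigma^2)\xi^2}{2v_t^2}+K\rho_t\xi^2\Big)d\pi_t\le\int\exp\Big(\frac{e_{t+1}\xi}{v_t}-c\sqrt{\rho_t}\,\xi^2\Big)d\pi_t$$
with a constant $c>0$. For such $t$ we also have $|e_{t+1}|\le2\rho_t$. Using $e^x\le1+x+x^2$ for $x\le1$, and $\int\xi\,d\pi_t=0$, we obtain for large $t$
$$m_t\le1-\big(c\sqrt{\rho_t}-K\rho_t^2\big)\int\xi^2d\pi_t\le1 .$$

The process $Z_n/\prod_{t<n}m_t$ is a nonnegative martingale, hence bounded. The product is bounded because only finitely many of its factors exceed 1. ∎

**Lemma 5.** *For large $j$, let $\Theta_j$ be deterministic sets of models with $\pi(\Theta_j)>0$. Suppose that, almost surely,*

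$$\sup_j\ \sup_{\vartheta\in\Theta_j}\|w^\vartheta-w\|_{2^j}<\infty.\tag{11}$$

*Then, with $j=\lceil\log_2n\rceil$,*
$$R_n\le(2\sigma^2+o(1))\ln\frac1{\pi(\Theta_j)}+o(\ln n).$$

*Proof.* Put $\Delta_t=g_t-f_t$. Expanding the squares in $Z_n$ gives

$$\ln Z_n={\sum}'\,\frac{e_{t+1}^2+2e_{t+1}w_{t+1}}{2v_t}+\ln\int\exp\Big({\sum}'\,\frac{2\Delta_tw_{t+1}-\Delta_t^2}{2v_t}\Big)d\pi.\tag{12}$$

For large $t\notin S$, (4) gives $|f_t-\mu_t(u_t)|\le\beta\rho_t^2\le\rho_t$. The window then contains $f_t$, so
$$|\Delta_t|\le|f_t^\vartheta-f_t|=|w^\vartheta_{t+1}-w_{t+1}|.$$
At the finitely many earlier rounds, $|\Delta_t|\le\beta+1$ for every $\vartheta$. By (11), $\sum'\Delta_t^2\le K$ on $\Theta_j$ whenever $n\le2^j$.

Let $h_{t,j}$ be the average of $\Delta_t/v_t$ under $\pi(\cdot\mid\Theta_j)$. It is $\mathcal F_t$-measurable. Since $\inf_tv_t>0$, we have $\sum'h_{t,j}^2\le K$ for $n\le2^j$. The process
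$$\sum_jj^{-2}\exp\Big(-{\sum}'h_{t,j}w_{t+1}-\frac{\tau^2}2{\sum}'h_{t,j}^2\Big)$$
is a nonnegative supermartingale in $n$, hence bounded. Thus $\sum'h_{t,j}w_{t+1}\ge-2\ln j-K$ for $n\le2^j$.

Restrict the integral in (12) to $\Theta_j$ and apply Jensen's inequality. Its logarithm is at least $\ln\pi(\Theta_j)-2\ln j-K$. By (5) and $v_t\to\sigma^2$, the first term of (12) equals
$$(1+o(1))\,\frac{\sum'e_{t+1}^2}{2\sigma^2}+O(1).$$
Lemma 4 now bounds the regret outside $S$ as claimed. Part 1 of Lemma 3 bounds the rest. ∎

### Proof of Theorem 3

Let $\vartheta^*=(A,B,C)$. For a perturbation $\nu=(\tilde A,\tilde B,\tilde C)\in\mathbb R^{p+q+r}$, define the signal
$$\Psi(\nu)=\tilde Ay-z\tilde Bu-\tilde Cw,$$
which is linear in $\nu$. By (1), $(C+\tilde C)(w^{\vartheta^*+\nu}-w)=\Psi(\nu)+D$. For small $|\nu|$, the coefficients of $1/(C+\tilde C)$ have uniformly bounded $\ell^1$ norm. Together with part 2 of Lemma 3, this gives

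$$\|w^{\vartheta^*+\nu}-w\|_n\le K(1+\|\Psi(\nu)\|_n),\qquad\|\Psi(\nu)\|_n\le K|\nu|\sqrt n.\tag{13}$$

First take $\Theta_j$ to be the ball of radius $2^{-j/2}$ about $\vartheta^*$. Then (11) holds, and Lemma 5 gives
$$\limsup R_n/\ln n\le\sigma^2(p+q+r).$$
This proves the theorem when $\ell>\min(p,r)$. In all cases it shows that $R_n=O(\ln n)$.

Now let $\ell\le\min(p,r)$, and let $H$ of degree $\ell$ be such that $Hy^*$ is a polynomial. For each multiple $E$ of $H$ with degree at most $\min(p,r)$, put
$$\nu_E=\big(E-E(0)A,\ \ -E(0)B,\ \ E-E(0)C\big).$$
The first and third components have zero constant term, so $\nu_E$ is a valid perturbation. The map $E\mapsto\nu_E$ is linear and injective. Its image $\mathcal W$ has dimension $\min(p,r)+1-\ell$, and hence codimension $d(\ell)$. By (1),
$$\Psi(\nu_E)=E(y-w)-E(0)D=Ey^*+Ee-E(0)D .$$
Since $Ey^*$ is a polynomial, every $\nu\in\mathcal W$ satisfies
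$$\|\Psi(\nu)\|_n\le K|\nu|\sqrt{1+R_n}\le K|\nu|\sqrt{\ln n}.$$

Take
$$\Theta_j=\{\vartheta^*+\nu+\nu':\ \nu\in\mathcal W,\ |\nu|\le1/j,\ \nu'\perp\mathcal W,\ |\nu'|\le2^{-j/2}\}.$$
The preceding bound and (13) give (11). The prior density is bounded below near $\vartheta^*$, so
$$\ln(1/\pi(\Theta_j))\le\tfrac12d(\ell)\,j\ln2+O(\ln j).$$
A second application of Lemma 5 completes the proof. ∎

### Proof of Corollary 1

Write $C=AF+z^kJ$ with $J$ a polynomial. The plant equation gives
$$C(y-Fw)=z^k(Jy+FBu)+FD .$$
Hence $y_{t+k}=\langle\theta,\varphi_t\rangle+(Fw)_{t+k}$ for some $\theta\in\ell^2$.

Assign one copy of Algorithm 2 to each residue class modulo $k$. At round $t$, the active copy targets $y^*_{t+k}$. It receives the response $y_{t+k}$ before it acts again. It computes $v_t$ from the average of its own squared tracking errors, and uses the model predictions $f^\vartheta=(J'y+F'B'u)/C'$.

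Along each residue class, the noise $(Fw)_{t+k}$ satisfies (N2) with variance $\sigma^2|F|^2$ and parameter $\tau|F|$. Theorem 1 and Lemma 1 therefore apply to each copy. The proof of Lemma 2 applies with $\bar w_{n+k}$ in place of $\bar w_{n+1}$, with $T_n$ summed over the copies and $\gamma_n$ maximized over them. Lemmas 3–5 then hold for each copy, with $f^\vartheta-f$ in place of $w^\vartheta-w$ in (11).

Near $\vartheta^*$, the coefficient sequences of $J'/C'$ and $F'B'/C'$ are Lipschitz functions of $\vartheta$ in the $\ell^1$ norm, and $FD/C$ is square summable. Balls of radius $2^{-j/2}$ thus satisfy (11). Each copy contributes at most $(1+o(1))\sigma^2|F|^2(p+q+r)\ln n$. ∎

## E. Proof of Theorem 4

Write $d=d(\ell)$, $\eta=y-y^*$ and $\epsilon_n=n^{-1/2}\ln n$. For a data record $(u,y)$ and a plant $\vartheta$, equation (1) determines $w$. It therefore determines $e=\eta-w$ and the regret $R_n(\vartheta)$.

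Let $\mathbb Q$ be the law of the record when $y_0=D(0)$, the variables $\eta_1,\eta_2,\dots$ are independent $\mathcal N(0,\sigma^2)$, and the given controller generates the inputs. This law does not depend on $\vartheta$. The likelihood ratio $\Lambda_n(\vartheta)$ of $\mathbb P_\vartheta$ to $\mathbb Q$ up to time $n$ satisfies

$$2\sigma^2\ln\Lambda_n(\vartheta)=\sum_{t=1}^n(\eta_t^2-w_t^2)=R_n(\vartheta)+2\sum_{t=1}^ne_tw_t.\tag{14}$$

Put $G=A-C$. Call a plant *regular* if the map $(X,Y)\mapsto XG-BY$ is injective on polynomials with $X(0)=0$, $\deg X\le q-1$ and $\deg Y\le\max(p,r)$. This is an open condition.

It holds whenever $\deg B=q-1$ and $B,G$ are coprime. Indeed, $XG=BY$ then makes $X$ a scalar multiple of $B$, and $X(0)=0$ forces $X=Y=0$. Thus almost every admissible plant is regular. It suffices to prove the theorem on a compact set $\mathcal K$ of regular admissible plants.

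Let $\Omega_n$ be the event that, for all $0\le i,j\le p+q+r$,
$$\Big|\sum_{t\le n}\eta_{t-i}\eta_{t-j}-n\sigma^2\mathbf 1\{i=j\}\Big|\le n\epsilon_n,\qquad\Big|\sum_{t\le n}\eta_{t-i}\,y^*_{t-j}\Big|\le n\epsilon_n .$$

**Lemma 6.** *For large $n$ and every record in $\Omega_n$, the set $\{\vartheta\in\mathcal K:R_n(\vartheta)\le\sigma^2d\ln n\}$ has volume at most $K\epsilon_n^d$, where $K$ does not depend on the record.*

*Proof.* Let a bar denote division by $b_0$. Equation (1) reads
$$z\bar Bu=\bar G\eta+\bar Ay^*+\bar Ce-\bar D .$$
Take two plants $\vartheta,\vartheta'$ in the set and eliminate $u$. This gives
$$\|P_1\eta+P_2y^*\|_n^2\le K\ln n,\qquad P_1=\bar B'\bar G-\bar B\bar G',\qquad P_2=\bar B'\bar A-\bar B\bar A'.$$
On $\Omega_n$, the left side is at least
$$\tfrac12n\sigma^2|P_1|^2-Kn\epsilon_n|P_1|+\|P_2y^*\|_n^2 .$$
Hence $|P_1|\le K\epsilon_n$ and $\|P_2y^*\|_n\le K\sqrt n\,\epsilon_n$.

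We have $P_1=(\bar B'-\bar B)\bar G-\bar B(\bar G'-\bar G)$. Regularity and compactness therefore give
$$|\bar B'-\bar B|+|\bar G'-\bar G|\le K\epsilon_n .$$
Similarly, $P_2=(\bar B'-\bar B)\bar A-\bar B(\bar A'-\bar A)$. The reference is bounded, and $1/\bar B$ has uniformly bounded $\ell^1$ norm on $\mathcal K$. It follows that
$$\|(\bar A'-\bar A)y^*\|_n\le K\sqrt n\,\epsilon_n .$$
The same bound holds for $\bar C=\bar A-\bar G$.

Let $\bar E=\bar A$ if $p\le r$, and $\bar E=\bar C$ otherwise. Use as coordinates the $q-1$ nonconstant coefficients of $\bar B$, the $\max(p,r)$ nonconstant coefficients of $\bar G$, and all $\min(p,r)+1$ coefficients of $\bar E$. This change of coordinates is a diffeomorphism on $\{b_0\ne0\}$, because $b_0=1/\bar E(0)$.

Fix the coefficients of $\bar E$ with index at least $\ell$. Exactly $d$ coordinates remain. Within such a slice, $\bar E'-\bar E$ has degree below $\ell$, so excitation gives $|\bar E'-\bar E|\le K\epsilon_n$. Every slice of the set thus has diameter at most $K\epsilon_n$. Fubini's theorem proves the lemma. ∎

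Fix $\epsilon>0$ and define
$$\mathcal E_n(\vartheta)=\Omega_n\cap\{R_n(\vartheta)\le\sigma^2d\ln n\}\cap\{\Lambda_n(\vartheta)\le n^{(d-\epsilon)/2}\}.$$
By a change of measure and Lemma 6,
$$\int_{\mathcal K}\mathbb P_\vartheta(\mathcal E_n(\vartheta))\,d\vartheta\le n^{(d-\epsilon)/2}\,\mathbb E_{\mathbb Q}\int_{\mathcal K}\mathbf 1_{\mathcal E_n(\vartheta)}\,d\vartheta\le Kn^{-\epsilon/2}\ln^dn .$$
This is summable along $n=2^j$. So for almost every $\vartheta\in\mathcal K$, $\mathbb P_\vartheta$-almost surely, only finitely many of the events $\mathcal E_{2^j}(\vartheta)$ occur.

Suppose that $\liminf R_n/\ln n<\sigma^2(d-2\epsilon)$. Since $R_n$ is nondecreasing, $R_n\le\sigma^2(d-2\epsilon)\ln n$ for infinitely many $n=2^j$. Along these $n$, (5) and (14) give $\Lambda_n\le n^{(d-\epsilon)/2}$ eventually.

The events $\Omega_n$ also hold eventually along these $n$. With $w$ in place of $\eta$, the deviations defining $\Omega_n$ are $O(\sqrt{n\ln n})$ almost surely, by the standard tail bounds for Gaussian linear and quadratic forms. By Cauchy–Schwarz, replacing $w$ by $\eta=w+e$ changes them by $O(\sqrt{n\ln n})$. Both amounts are $o(n\epsilon_n)$.

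Thus $\mathcal E_{2^j}(\vartheta)$ occurs infinitely often, which has probability zero. Letting $\epsilon\downarrow0$ along a sequence proves Theorem 4. ∎
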